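\documentclass{article}
\usepackage{amssymb, amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1}\par\noindent}
\newcommand{\eop}{\hfill$\blacksquare$\par}

\begin{document}
\title{\bf The Periods of a Neuronal Recurrence Equation with Signed Geometric Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the periods of the neuronal recurrence equation with memory length $k$ and coefficients $\pm b^i$, where $0<b<1$ is fixed and the signs are arbitrary. Firstly, for a constant threshold, we bound the sum of the lengths of all cycles. It is at most $k+1$ if $b\le 1/2$, at most $k^{O(\log k)}$ for every rational and almost every real $b$, and at most $2^{o(k)}$ unless $b$ is a root of a nonzero polynomial with coefficients in $\{-1,0,1\}$. Secondly, we construct equations with threshold $0$, arbitrarily large memory and $2^{\Omega(k)}$ different periods, for a set of algebraic ratios that is dense in $[2/3,1]$, contains $(\sqrt5-1)/2$ and accumulates at $1/2$. Thirdly, when the threshold may vary with a period independent of $k$, we show that exponential periods are possible if and only if $b$ is a root of such a polynomial.
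\end{abstract}

\section{Introduction}

Caianiello and De Luca \cite{CL66} describe an isolated neuron with memory by the equation
\begin{equation}\label{eq:main}
x(n)={\bf 1}\Bigl[\sum_{i=1}^{k}a_i\,x(n-i)-\theta(n)\Bigr],\qquad n\ge k,
\end{equation}
in which:
\begin{itemize}
\item $x(n)\in\{0,1\}$ is the state at time $n$, and $x(0)\cdots x(k-1)$ is the initial configuration;
\item $k$ is the memory length, and $\sum_i a_i x(n-i)$ is called the potential;
\item ${\bf 1}[u]$ equals $1$ for $u\ge0$ and $0$ for $u<0$;
\item $\theta(n)$ is the threshold. It is constant in the classical model. A periodic threshold represents a periodic external stimulus.
\end{itemize}

Two kinds of memory have received particular attention.
\begin{enumerate}
\item If the coefficients are chosen freely, the periods can be long and numerous \cite{CTT92,TT93}. Eb\'el\'e and Ndoundam \cite{EN15} studied all the cycles of one such equation, whose periods are built from products of primes.
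\item If the coefficients decrease geometrically and share one sign, the known dynamics is very regular \cite{NS72,CG84,CMG88}.
\end{enumerate}
The following result, which is one of the starting points of \cite{EN15}, illustrates the second case.

\begin{proposition}[\cite{CMG88}]\label{prop:old}
Let $0<b\le1/2$ and let the threshold be constant. If $a_i=-b^i$ for all $i$, no cycle is longer than $k+1$. If $a_i=b^i$ for all $i$, every cycle is a fixed point.
\end{proposition}

We ask whether period sets as rich as those of \cite{EN15} can occur with a geometric memory, once excitation and inhibition are mixed. We call Equation (\ref{eq:main}) a {\it geometric equation of ratio $b$} if
\[
a_i=\varepsilon_i\,b^i,\qquad \varepsilon_i\in\{-1,1\},\qquad 1\le i\le k,\qquad 0<b<1 .
\]
The answer depends on the arithmetic nature of $b$. We call $b$ {\it resonant} if it is a root of a nonzero polynomial with coefficients in $\{-1,0,1\}$. No rational number of $(0,1)$ is resonant.

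Concerning upper bounds, with a constant threshold:
\begin{itemize}
\item Proposition \ref{prop:old} bounds each cycle, for one sign and $b\le1/2$;
\item Theorem \ref{th:upper} bounds the {\bf sum of the lengths of all cycles}, for {\bf all signs}. The bound is $k+1$ for $b\le1/2$, quasi-polynomial for rational or typical $b$, and subexponential for every non-resonant $b$.
\end{itemize}
Concerning constructions:
\begin{itemize}
\item the equation of \cite[Theorem 1]{EN15} has $2^{O(\sqrt{k/\log k})}$ different periods, the largest of size $e^{\Theta(\sqrt{k\log k})}$;
\item Theorem \ref{th:constant} gives $2^{\Omega(k)}$ different periods with a {\bf geometric} memory and threshold $0$, for certain resonant ratios. These ratios accumulate at $1/2$, so the constant $1/2$ in our linear bound is optimal;
\item Theorem \ref{th:iff} shows that, with a periodic threshold, resonance is {\bf necessary and sufficient} for exponential periods.
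\end{itemize}

Section 2 reviews earlier work. Section 3 contains the upper bounds. Section 4 gives the construction with a constant threshold, and Section 5 the characterization with a periodic threshold. Section 6 concludes. The proofs are in the Appendix.

\section{Previous Results}

Suppose that the threshold has period $Q$. A {\it periodic solution} is a periodic sequence $x:\ZZ\to\{0,1\}$ that satisfies (\ref{eq:main}) for all $n\in\ZZ$. Every trajectory eventually coincides with one. The {\it periods of the equation} are the least periods of its periodic solutions. For $Q=1$, a cycle of length $p$ consists of the $p$ translates of a solution of least period $p$. The number of periodic solutions is then the sum of the lengths of all cycles.

Cosnard, Tchuente and Tindo \cite{CTT92} produce long periods by interleaving several solutions of one equation. In \cite{EN15} this is applied to an equation of the type introduced in \cite{TT93}, whose nonzero cycles have as lengths the $s$ primes $p_0,\dots,p_{s-1}$ between $2m$ and $3m$. The resulting memory is $6ms$, and all periods divide $s\,p_0\cdots p_{s-1}$. The estimates quoted in Section 1 follow from the prime number theorem. Related equations give the bifurcations of \cite{Nd12,EN15}. Interleaving sets most coefficients to zero, so it is not available for geometric equations.

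A single neuron with freely chosen coefficients can also carry out general computations. Magen, Joshi and Vardi \cite{MJV26} simulate circuits by placing the gates along a Sidon set, and Doron-Arad, Mehalel and Mossel \cite{DMM26} encode a recursion in blocks of bits. For subtraction games, which are purely inhibitory equations, Mikl\'os and Post \cite{MP23} obtain superpolynomial periods from suitable initial configurations. Larsson and W\"astlund \cite{LW13} embed Boolean circuits in games with several heaps. Our auxiliary Lemma \ref{lem:veto} is a construction of this kind and borrows the Sidon set idea. The new difficulty here is that every magnitude $|a_i|$ is imposed.

Geometric memory of constant sign was analysed by Nagumo and Sato \cite{NS72}, by Cosnard and Goles \cite{CG84} and in \cite{CMG88}. It is closely related to piecewise contractions of an interval. In higher dimension, piecewise contractions can have positive entropy \cite{KR06,CGMU}. The two arithmetic conditions that we use come from the theory of Bernoulli convolutions, where they are called exact overlaps and exponential separation \cite{Ga62,Ho14}. Counting words through those that have two extensions is a classical method of symbolic dynamics \cite{MH38}.

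\section{Upper bounds on the periods of all the cycles}

We count how many of the $2^k$ initial configurations can still be distinguished after the memory has been rewritten once.

\begin{notation}
\begin{itemize}
\item For a given equation and $0\le\ell\le k$, $N(\ell)$ is the number of different words $x(k)\cdots x(k+\ell-1)$ generated from all initial configurations. Thus $N(0)=1$.
\item $N_b(k)$ is the maximum of $N(k)$ over the geometric equations of ratio $b$ and memory $k$, with arbitrary signs and an arbitrary sequence of thresholds.
\item For $h\ge1$, $\delta_b(h)$ is the minimum of $|P(1/b)|$ over the nonzero polynomials $P$ of degree less than $h$ with coefficients in $\{-1,0,1\}$.
\item The ratio $b$ is {\rm separated} if, for some $c>0$, $\delta_b(h)\ge c^h$ for all $h\ge1$.
\end{itemize}
\end{notation}

Reversing the coefficients shows that $b$ is resonant exactly when $\delta_b(h)=0$ for some $h$.

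\begin{lemma}\label{lem:count}
Consider a geometric equation of ratio $b$ with any sequence of thresholds. Let $\ell\ge0$, $h\ge1$ and $\ell+h\le k$. If $\delta_b(h)\ge b^{\ell+1}/(1-b)$, then
\[
N(\ell+h)\le(h+1)\,N(\ell).
\]
\end{lemma}

The next lemma is standard (compare \cite{Ga62,Ho14}). We include a proof for completeness.

\begin{lemma}\label{lem:sep}
Every non-resonant algebraic $b\in(0,1)$ is separated. The ratios that are not separated form a set of Hausdorff dimension zero.
\end{lemma}

\begin{theorem}\label{th:upper}
Consider a geometric equation of ratio $b$ and memory $k$. If the threshold is constant, the sum of the lengths of all cycles is at most $N_b(k)$. If the threshold has period $Q$, the sum of the different periods is at most $Q\,N_b(k)$. Moreover:
\begin{itemize}
\item[(a)] if $b\le1/2$, then $N_b(k)=k+1$;
\item[(b)] if $b$ is separated, then $N_b(k)\le k^{C\log k}$ for all $k\ge2$, where $C$ depends only on $b$;
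\item[(c)] if $b$ is not resonant, then $N_b(k)=2^{o(k)}$.
\end{itemize}
\end{theorem}

Part (b) applies to every rational ratio and to almost every ratio. It is also a lower bound on memory. With such a ratio and a constant threshold, a cycle of length $p$ requires $k\ge\exp(\Omega(\sqrt{\log p}\,))$. In particular the longest cycle of \cite{EN15}, obtained there with memory $O(m^2)$, would require memory $\exp(\Omega(\sqrt m\,))$.

\section{Exponentially many periods with a constant threshold}

\begin{notation}
A ratio $b$ is {\rm strongly resonant} if there are $m\ge2$ and $c_1,\dots,c_m\in\{-1,1\}$ such that the sums $S_j=\sum_{i=1}^{j}c_ib^i$ satisfy
\begin{equation}\label{eq:strong}
S_1>0,\ \dots,\ S_{m-1}>0,\qquad S_m=0 .
\end{equation}
\end{notation}

\begin{lemma}\label{lem:dense}
\begin{itemize}
\item[(a)] For $m\ge3$, the positive root of $z+z^2+\dots+z^{m-1}=1$ is strongly resonant. These roots start at $(\sqrt5-1)/2$ and decrease to $1/2$.
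\item[(b)] The strongly resonant ratios are dense in $[2/3,1]$.
\item[(c)] The resonant ratios are dense in $[1/2,1]$.
\end{itemize}
\end{lemma}

Our constructions pass through an auxiliary equation. For a nonempty set $\TT\subset\{1,\dots,K\}$, the {\it veto equation} with delays $\TT$ is
\begin{equation}\label{eq:veto}
y(t)=1\quad\Longleftrightarrow\quad y(t-r)=0\ \text{ for all } r\in\TT .
\end{equation}
It has no constant solution. We need many periods, together with two extra properties: the solutions have short runs, and all the delays are long.

\begin{lemma}\label{lem:veto}
There is an integer $L\ge2$ with the following property. Let $R\ge2$ and $\nu\ge2$ be integers and put $K=2RL\nu$. There is a nonempty set $\TT\subset\{R+1,\dots,K\}$ such that, for every $M\in\{1,\dots,2^\nu\}$, Equation (\ref{eq:veto}) has a periodic solution of least period $MK$ in which any $L$ consecutive terms include both a $0$ and a $1$.
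\end{lemma}

To imitate (\ref{eq:veto}) with a geometric memory, we repeat each letter of $y$ exactly $m$ times and cut the memory into blocks of length $m$. A block with signs $c_1,\dots,c_m$ contributes nothing at the moment when a new letter is chosen, because $S_m=0$. The choice can therefore be left to very old blocks, however small their coefficients are. At the other moments, the inequalities $S_j>0$ make the neuron repeat its current letter.

\begin{theorem}\label{th:constant}
Let $b$ be strongly resonant. There is an integer $C$, depending only on $b$, such that for every $\nu\ge2$ some geometric equation of ratio $b$, memory $k=C\nu$ and threshold $0$ has cycles of each of the lengths
\[
k,\ 2k,\ 3k,\ \dots,\ 2^{k/C}\,k .
\]
\end{theorem}

\noindent{\bf Example.} A small instance of the same mechanism already exceeds the bound $k+1$. Take $b=(\sqrt5-1)/2$, $k=12$, $\theta=0$ and the signs
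\[
(+,-,-),\ (+,-,-),\ (+,-,-),\ (-,-,-).
\]
Let $y$ repeat the word $01011010$, so that $y(t)=1-y(t-4)$, and put $x(n)=y(\lfloor n/3\rfloor)$. At time $3t$ the potential is $-2b^{10}y(t-4)$. At times $3t+1$ and $3t+2$, the first three blocks contribute a quantity with the sign of $2y(t)-1$ and modulus at least $b^6(1-b^3)>0.04$. The last block contributes at most $2b^{10}<0.02$ in modulus. Hence $x$ is a solution, and its least period is $24$.

\medskip
Each equation of Theorem \ref{th:constant} survives a small change of $b$, after a small change of threshold. Consequently no single subexponential bound can replace Theorem \ref{th:upper}(c).

\begin{proposition}\label{prop:baire}
Let $\varphi(k)=o(k)$. There is a dense $G_\delta$ subset of $(2/3,1)$, consisting of transcendental numbers, such that for each $b$ in it and for infinitely many $k$, some geometric equation of ratio $b$, memory $k$ and constant threshold has more than $2^{\varphi(k)}$ different periods.
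\end{proposition}

\section{Characterization of the ratios with exponential periods under a periodic threshold}

With a periodic threshold, any resonance can be used. We can then transfer the whole set of periods of a veto equation.

\begin{proposition}\label{prop:transfer}
Let $b$ be resonant. There is an integer $Q$, depending only on $b$, with the following property. For every $K$ and every nonempty $\TT\subset\{1,\dots,K\}$, there is a geometric equation of ratio $b$ and memory $QK$, with a threshold of period $Q$, whose periods are exactly the numbers $Qp$ where $p$ is a period of Equation (\ref{eq:veto}).
\end{proposition}

\begin{theorem}\label{th:iff}
For $b\in(0,1)$ the following statements are equivalent.
\begin{itemize}
\item[(i)] The ratio $b$ is resonant.
\item[(ii)] There are integers $Q$ and $C$ such that, for every $\nu\ge2$, some geometric equation of ratio $b$ and memory $k=C\nu$, with a threshold of period $Q$, has $k,2k,\dots,2^{k/C}k$ among its periods.
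\item[(iii)] There are an integer $Q$ and a real $c>0$ such that, for infinitely many $k$, some geometric equation of ratio $b$ and memory $k$, with a threshold of period $Q$, has a period at least $2^{ck}$.
\end{itemize}
\end{theorem}

\begin{remark}
(a) By Lemmas \ref{lem:sep} and \ref{lem:dense}, every open subinterval of $(1/2,1)$ contains ratios with only quasi-polynomial periods and ratios with exponential periods, when thresholds of a fixed period depending on the ratio are allowed. In $(2/3,1)$ this already holds for constant thresholds.

(b) Fast decay alone does not bound the periods. Equation (\ref{eq:veto}) is Equation (\ref{eq:main}) with $\theta=0$, $a_i=-b^i$ for $i\in\TT$ and $a_i=0$ otherwise, for any $b$. So Theorem \ref{th:upper} fails if coefficients may vanish.
\end{remark}

\section{Conclusion}

With a geometric memory of arbitrary signs and a constant threshold, the total length of the cycles is at most $k+1$ up to the ratio $1/2$. Immediately above $1/2$ there are ratios with exponentially many periods. Such behaviour requires the ratio to be a root of a $\{-1,0,1\}$-polynomial, and this condition is also sufficient when a periodic threshold is allowed.

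Two questions are not settled here. For a constant threshold, we do not know which resonant ratios, beyond the strongly resonant ones, give exponential periods. For separated ratios, we do not know whether $k^{O(\log k)}$ can be lowered to a polynomial. The constants $C$ in Theorems \ref{th:constant} and \ref{th:iff} are very large, and we have not tried to reduce them.

\section*{Appendix}

\pf{Lemma \ref{lem:count}}
Let $0\le i<h$ and $s=\ell+i$. Call a generated word $w=w_1\cdots w_s$ {\it branching} if both $w0$ and $w1$ are generated. The number of branching words of length $s$ is $N(s+1)-N(s)$.

If $x(k)\cdots x(k+s-1)=w$, the potential at time $k+s$ is $\pi(w)+r$, where
\[
\pi(w)=\sum_{j=1}^{s}a_jw_{s+1-j},\qquad r=\sum_{j=s+1}^{k}a_j\,x(k+s-j).
\]
The number $r$ lies in an interval $[r_-,r_+]$ that does not depend on $x$, with
\[
r_+-r_-=\sum_{j=s+1}^{k}b^j<\frac{b^{s+1}}{1-b}.
\]
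If $w$ is branching, then $\pi(w)+r_-<\theta(k+s)\le\pi(w)+r_+$. Hence any two branching words $w,w'$ of length $s$ satisfy
\begin{equation}\label{eq:close}
|\pi(w)-\pi(w')|<\frac{b^{s+1}}{1-b}.
\end{equation}

Suppose that $w\ne w'$ have the same first $\ell$ letters. Then
\[
\pi(w)-\pi(w')=\sum_{j=1}^{i}d_jb^j=b^i\sum_{j=1}^{i}d_j(1/b)^{i-j},
\]
where the $d_j\in\{-1,0,1\}$ are not all zero. The modulus of this number is at least $b^i\delta_b(h)\ge b^{s+1}/(1-b)$, which contradicts (\ref{eq:close}).

So a branching word of length $s$ is determined by its first $\ell$ letters, and $N(s+1)-N(s)\le N(\ell)$. Summing over $i=0,\dots,h-1$ proves the lemma.
\eop

\pf{Lemma \ref{lem:sep}}
Let $P$ be a nonzero polynomial of degree less than $h$ with coefficients in $\{-1,0,1\}$.

Firstly, let $\beta=1/b$ be algebraic of degree $D$, with $b$ not resonant. Choose a positive integer $u$ such that $u\beta$ is an algebraic integer, and let $B\ge1$ bound the moduli of the conjugates of $\beta$. Then $u^hP(\beta)$ is a nonzero algebraic integer. Its conjugates have modulus at most $u^hhB^h\le(2uB)^h$, and its norm has modulus at least $1$. Therefore
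\[
|P(\beta)|\ge u^{-h}(2uB)^{-(D-1)h},
\]
and $b$ is separated.

Secondly, fix $0<\rho<\rho_1<\rho_2<1$ and $0<\gamma<1$. Let $F(z)=z^{\deg P}P(1/z)$. The constant and leading coefficients of $F$ are $\pm1$, and $|P(1/b)|\ge|F(b)|$. We have $|F|\le1/(1-\rho_2)$ on the circle $|z|=\rho_2$. By Jensen's formula, $F$ has at most $J$ zeros in $|z|\le\rho_1$, counted with multiplicity, where $J$ depends only on $\rho_1$ and $\rho_2$.

Let $Z_h$ be the set of zeros of all these polynomials $F$, so that $|Z_h|\le h3^h$. If $b\le\rho$ is at distance at least $\gamma^h$ from $Z_h$, factoring $F$ gives
\[
\delta_b(h)\ge\gamma^{Jh}(\rho_1-\rho)^h .
\]
If this holds for all large $h$, then $b$ is separated, because $\delta_b$ is non-increasing. Thus a non-separated $b\le\rho$ is within $\gamma^h$ of $Z_h$ for infinitely many $h$. The series $\sum_h h3^h(2\gamma^h)^\alpha$ converges for $\alpha>\log3/\log(1/\gamma)$, so these $b$ form a set of dimension at most $\log3/\log(1/\gamma)$. We let $\gamma\to0$ and take a countable union with $\rho\to1$.
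\eop

\pf{Theorem \ref{th:upper}}
The word $x(k)\cdots x(2k-1)$ determines all later terms of a solution. Two periodic sequences that agree from some point on are equal. So there are at most $N_b(k)$ periodic solutions, which is the claim for a constant threshold. If the threshold has period $Q$, translating a solution of least period $p$ by multiples of $Q$ gives at least $p/Q$ different solutions of least period $p$. This proves the second claim.

(a) Let $\beta=1/b\ge2$. If $P$ has degree $d$, then
\[
|P(\beta)|\ge\beta^d-\frac{\beta^d-1}{\beta-1}\ge1\ge\frac{b}{1-b}.
\]
Lemma \ref{lem:count} with $\ell=0$ and $h=k$ gives $N(k)\le k+1$. Equality holds for $a_i=-b^i$ and $\theta=0$, since this equation has the cycle $10^k$.

(b) Let $\delta_b(h)\ge c^h$, and choose an integer $A\ge1$ with $b^A\le c(1-b)$. Then $\delta_b(h)\ge b^{Ah}/(1-b)$ for all $h\ge1$. So Lemma \ref{lem:count} applies whenever $1\le h\le\ell/A$ and $\ell+h\le k$. If $k\le A$, we have $N(k)\le2^A$. Otherwise start from $\ell=A$, where $N(\ell)\le2^A$, and repeatedly replace $\ell$ by $\min(k,\ell+\lfloor\ell/A\rfloor)$. Each step multiplies $N(\ell)$ by at most $k+1$. Each step except the last multiplies $\ell$ by at least $1+1/(2A)$. There are therefore $O(\log k)$ steps, and the bound follows.

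(c) Fix $h$. Since $\delta_b(h)>0$, the inequality required in Lemma \ref{lem:count} holds for all $\ell\ge\ell_0$, where $\ell_0$ depends only on $b$ and $h$. Hence $N_b(k)\le2^{\ell_0+h}(h+1)^{k/h}$, and
\[
\limsup_{k\to\infty}\frac{\log N_b(k)}{k}\le\frac{\log(h+1)}{h}.
\]
It remains to let $h\to\infty$.
\eop

\pf{Lemma \ref{lem:dense}}
(a) Take $c_1=1$ and $c_2=\dots=c_m=-1$. At the stated root, the sums $S_j$ decrease strictly to $S_m=0$. The roots decrease with $m$ to the solution $1/2$ of $z/(1-z)=1$.

(b) Suppose that a nonempty open interval $I\subset(2/3,1)$ contains no strongly resonant ratio. We construct signs $c_1=1,c_2,\dots$ such that $S_j(z)=\sum_{i\le j}c_iz^i$ satisfies
\[
0<S_j(z)\le2z^j\qquad\text{for all }z\in I\text{ and }j\ge1 .
\]
Assume this up to the index $j$. A zero of $S_j(z)-z^{j+1}$ in $I$ would be strongly resonant, so this polynomial has constant sign on $I$.
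\begin{itemize}
\item If it is positive, take $c_{j+1}=-1$. Then $0<S_{j+1}(z)\le(2-z)z^j\le2z^{j+1}$, because $z\ge2/3$.
\item If it is negative, take $c_{j+1}=1$. Then $0<S_{j+1}(z)<2z^{j+1}$.
\end{itemize}
The power series $\sum_i c_iz^i$ is analytic in the unit disc and vanishes on $I$, although $c_1\ne0$. This is a contradiction.

(c) Suppose that a nonempty open interval $I\subset(1/2,1)$ contains no resonant ratio. Then each $S_j$ has constant sign on $I$. Take $c_1=1$ and choose $c_{j+1}$ opposite to the sign of $S_j$. Since $z/(1-z)\ge1$, induction gives $|S_j(z)|\le z^{j+1}/(1-z)$ on $I$. We obtain the same contradiction.
\eop

\pf{Lemma \ref{lem:veto}}
We use the following observation here and in the next proof.
\begin{quote}
($*$) If $v$ is not constant and has least period $p$, then $n\mapsto v(\lfloor n/s\rfloor)$ has least period $sp$.
\end{quote}
Indeed, the indices at which the new sequence differs from its preceding term form a nonempty subset of $s\ZZ$, so all its periods are multiples of $s$.

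\medskip\noindent{\it Step 1: a counter.}
Let $\Sigma=\{0,1\}^5$. We give a map $G:\Sigma^2\to\Sigma$, independent of $\nu$ and $M$, such that
\begin{equation}\label{eq:G}
v(t)=G\bigl(v(t-1),v(t-\nu)\bigr)
\end{equation}
has a non-constant solution of least period $M\nu$.

For $r\in\ZZ$, let $U_r\in\{0,\dots,M-1\}$ be the residue of $-r$ modulo $M$. Thus $U_r=U_{r-1}-1$, except that $U_r=M-1$ when $U_{r-1}=0$. Number the binary digits from the least significant one, starting at $0$. For $t=r\nu+i$ with $0\le i<\nu$, define $v(t)=(e,w,u,z,f)(t)$ as follows:
\begin{itemize}
\item $e(t)=1$ if and only if $i=0$;
\item $w(t)$ is digit $i$ of $M-1$, and $u(t)$ is digit $i$ of $U_r$;
\item $z(t)=1$ if and only if $2^i$ divides $U_r$;
\item $f(t)=1$ if and only if $U_{r-1}=0$.
\end{itemize}
Put $\zeta=z(t-1)(1-u(t-1))$. Then $e(t)=e(t-\nu)$, $w(t)=w(t-\nu)$, and
\[
(z(t),f(t))=\begin{cases}(1,\zeta)&\text{if }e(t)=1,\\ (\zeta,f(t-1))&\text{if }e(t)=0,\end{cases}
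\]
\[
u(t)=\begin{cases}w(t)&\text{if }f(t)=1,\\ u(t-\nu)+z(t-\nu)\bmod 2&\text{if }f(t)=0.\end{cases}
\]
The last line is the rule for subtracting $1$ in binary. These formulas define $G$. The component $e$ has least period $\nu\ge2$, and $(U_r)$ has least period $M$. So $v$ is not constant and has least period $M\nu$.

\medskip\noindent{\it Step 2: labels and vetoes.}
For $\tau\in\ZZ$ put
\[
V(\tau)=v\bigl(\lfloor\tau/(2R)\rfloor\bigr),\qquad W(\tau)=\bigl(V(\tau-R),\,V(\tau-(2\nu-1)R)\bigr).
\]
Equation (\ref{eq:G}) gives $V(\tau)=G(W(\tau-R))$.

Let $\Lambda$ be the disjoint union of $\Sigma$, $\Sigma^2$ and three {\it clock} labels $\kappa_1,\kappa_2,\kappa_3$. The labels {\it active} at $\tau$ are the three clocks, $V(\tau)$ and $W(\tau)$. A {\it veto} is a triple $(\lambda,\mu,s)$ of one of the following types:
\begin{itemize}
\item $\lambda=(\sigma,\sigma')\in\Sigma^2$, \ $\mu\in\Sigma\setminus\{\sigma\}$, \ $s=R$;
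\item $\lambda=(\sigma,\sigma')\in\Sigma^2$, \ $\mu\in\Sigma\setminus\{\sigma'\}$, \ $s=(2\nu-1)R$;
\item $\lambda\in\Sigma$, \ $\mu\in\Sigma^2$ with $G(\mu)\ne\lambda$, \ $s=R$.
\end{itemize}
We have $\lambda\ne\mu$ in every veto. By construction:
\begin{quote}
($**$) A label $\lambda$ is inactive at $\tau$ if and only if there is a veto $(\lambda,\mu,s)$ with $\mu$ active at $\tau-s$.
\end{quote}

\medskip\noindent{\it Step 3: one binary sequence.}
Assign distinct powers $g(\lambda)$ of $4$ to the labels, and fix an integer $L>3\max g$. This choice is independent of $R$, $\nu$ and $M$. By uniqueness of the expansion in base $4$, the residue modulo $L$ of a sum of at most three values of $g$ determines the multiset of the labels involved.

For $0\le j<L$, let $y(L\tau+j)=1$ if and only if $j=g(\lambda)$ for a label $\lambda$ active at $\tau$. Call a residue modulo $L$ a {\it difference} if it equals $g(\lambda)-g(\mu)$ for some labels $\lambda,\mu$, possibly equal. Let $\TT=\TT_1\cup\TT_2$, where
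\begin{align*}
\TT_1&=\{Ls+g(\lambda)-g(\mu)\ :\ (\lambda,\mu,s)\text{ is a veto}\},\\
\TT_2&=\{LR+j\ :\ 0\le j<L,\ j\text{ is not a difference}\}.
\end{align*}
This set does not depend on $M$. Its elements are larger than $L(R-1)\ge R$ and smaller than $L((2\nu-1)R+1)\le K$. We check Equation (\ref{eq:veto}) at each time $t$.

{\it First case: $t=L\tau+g(\lambda)$.} If $r\in\TT_2$, then $t-r$ is not congruent to a value of $g$, so $y(t-r)=0$. Let $r\in\TT_1$ come from the veto $(\lambda',\mu,s)$, and suppose that $t-r\equiv g(\mu')\pmod L$. Then $g(\lambda)+g(\mu)\equiv g(\lambda')+g(\mu')$. Since $\lambda'\ne\mu$, this forces $\lambda'=\lambda$, and then $t-r=L(\tau-s)+g(\mu)$. Hence $y(t-r)=1$ for some $r\in\TT$ if and only if some veto $(\lambda,\mu,s)$ has $\mu$ active at $\tau-s$. By ($**$), this is equivalent to $y(t)=0$.

{\it Second case: $t$ is not congruent to a value of $g$.} Here $y(t)=0$. We claim that $t-g(\kappa_i)$ fails to be a difference for some $i$. Otherwise
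\[
t\equiv g(\kappa_i)+g(\lambda_i)-g(\mu_i)\pmod L,\qquad i=1,2,3,
\]
and $\mu_i\ne\kappa_i$ by the assumption on $t$. For $i=2,3$, the multisets $\{\kappa_1,\lambda_1,\mu_i\}$ and $\{\kappa_i,\lambda_i,\mu_1\}$ then coincide, which forces $\lambda_1=\kappa_i$. This cannot hold for both values of $i$, and the claim follows. So some $r\in\TT_2$ satisfies $t-r\equiv g(\kappa_i)$, and $y(t-r)=1$, as required.

Thus $y$ is a solution. Any $L$ consecutive terms include the residue $g(\kappa_1)$, where $y=1$, and the residue $0$, where $y=0$.

Finally, let $p$ be a period of $y$. Neither $V$ nor $W$ is constant, so $y$ is identically $1$ on exactly three residue classes, those of the clocks. Translation by $p$ permutes these classes. Write $g(\kappa_1)+p\equiv g(\kappa_i)$ and $g(\kappa_2)+p\equiv g(\kappa_j)$. Then $g(\kappa_1)+g(\kappa_j)\equiv g(\kappa_2)+g(\kappa_i)$, so $i=1$ and $L$ divides $p$. The least period of $y$ is therefore $L$ times that of $V$. By ($*$), it equals $L\cdot2R\cdot M\nu=MK$.
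\eop

\pf{Theorem \ref{th:constant}}
Take $c_1,\dots,c_m$ as in (\ref{eq:strong}). Put $q=b^m$ and $S=\min(S_1,\dots,S_{m-1})>0$. Choose $R\ge L$ such that
\begin{equation}\label{eq:R}
\frac{q^R}{1-b}<S\,q^L(1-q).
\end{equation}
Let $K=2RL\nu$ and $\TT$ be given by Lemma \ref{lem:veto}. Put $C=2RLm$, so that $k=C\nu=mK$. For $1\le r\le K$ and $1\le i\le m$, the signs of block $r$ are
\[
\varepsilon_{(r-1)m+i}=\begin{cases}-1&\text{if }r\in\TT,\\ c_i&\text{if }r\notin\TT.\end{cases}
\]
Let $y$ be the solution of least period $MK$ from Lemma \ref{lem:veto}, and put $x(n)=y(\lfloor n/m\rfloor)$. By ($*$), $x$ has least period $Mk$. It remains to show that $x$ satisfies (\ref{eq:main}) with threshold $0$.

Write $n=tm+j$ with $0\le j<m$. The term of $x$ at delay $(r-1)m+i$ is $y(t-r+1)$ if $i\le j$, and $y(t-r)$ if $i>j$.

{\it First case: $j=0$.} A block $r\notin\TT$ contributes $q^{r-1}S_m\,y(t-r)=0$. The potential is therefore
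\[
-(b+\dots+b^m)\sum_{r\in\TT}q^{r-1}y(t-r).
\]
By (\ref{eq:veto}), it is nonnegative exactly when $y(t)=1$.

{\it Second case: $1\le j<m$.} None of the first $R$ blocks belongs to $\TT$. Since $\sum_{i=j+1}^{m}c_ib^i=-S_j$, these blocks contribute
\begin{equation}\label{eq:alt}
S_j\sum_{r=1}^{R}q^{r-1}\bigl(y(t-r+1)-y(t-r)\bigr).
\end{equation}
The terms $y(t),\dots,y(t-L+1)$ are not all equal. So the first nonzero term of this sum has an index $r_1<L$, and its sign is that of $2y(t)-1$. The nonzero terms alternate in sign and decrease in modulus. Hence (\ref{eq:alt}) has the sign of $2y(t)-1$, and its modulus is at least
\[
S\,(q^{r_1-1}-q^{r_1})\ge S\,q^L(1-q).
\]
The remaining blocks contribute at most $\sum_{i>Rm}b^i<q^R/(1-b)$ in modulus. By (\ref{eq:R}), the potential is positive if $y(t)=1$ and negative if $y(t)=0$.

In both cases the equation returns $y(t)=x(n)$.
\eop

\pf{Proposition \ref{prop:baire}}
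Fix an integer $k_0$ and a strongly resonant $b\in(2/3,1)$. In Theorem \ref{th:constant}, choose $\nu$ so large that $k=C\nu\ge k_0$ and $\nu>\varphi(k)$. The potential takes finitely many values on $\{0,1\}^k$. For small $\eta>0$, the threshold $-\eta$ therefore defines the same Boolean function as the threshold $0$, and it is not a value of the potential. With this threshold and the same signs, all ratios close enough to $b$ again define the same Boolean function. The corresponding equations have at least $2^\nu>2^{\varphi(k)}$ different periods.

Let $O_{k_0}$ be the union of these open neighbourhoods over all such $b$. It is open, and it is dense in $(2/3,1)$ by Lemma \ref{lem:dense}(b). We intersect the sets $O_{k_0}$ over all $k_0$ and remove the countably many algebraic numbers. Baire's theorem gives the result.
\eop

\pf{Proposition \ref{prop:transfer}}
Let $E(z)=\sum_{j=0}^{d}e_jz^j$ have the least degree among the nonzero polynomials with coefficients in $\{-1,0,1\}$ that vanish at $1/b$. The set $J=\{j:e_j\ne0\}$ contains $0$ and $d$, and $d\ge1$.

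Put $\Delta_0=1$. For $j=1,\dots,d$, define successively
\[
\gamma_j=\sum_{i=0}^{j-1}\Delta_i\,b^{j-i},\qquad
\Delta_j=\begin{cases}\operatorname{sign}\gamma_j&\text{if }j\in J,\\0&\text{if }j\notin J.\end{cases}
\]
Here $\gamma_j\ne0$, because $b^{-j}\gamma_j$ is the value at $1/b$ of a nonzero $\{-1,0,1\}$-polynomial of degree less than $d$. Choose $Q>2d$ such that
\begin{equation}\label{eq:Q}
\frac{b^{Q-d}}{1-b}<\frac12\min_{1\le j\le d}|\gamma_j| .
\end{equation}
Put $\Delta_j=0$ for $d<j<Q$. Let $B_j=1$ if $\Delta_j=-1$, and $B_j=0$ otherwise.

The memory is $k=QK$. For $1\le r\le K$ and $j\in J$, take
\[
\varepsilon_{rQ-j}=\begin{cases}-\Delta_j&\text{if }r\in\TT,\\ e_j\Delta_j&\text{if }r\notin\TT.\end{cases}
\]
All other signs are $+1$. In particular $\varepsilon_1=\dots=\varepsilon_d=1$, since $Q>2d$. For $0\le j<Q$, the threshold is
\[
\theta(tQ+j)=\begin{cases}
\sum_{r=1}^{K}\sum_{i\in J}a_{rQ-i}B_i&\text{if }j=0,\\[3pt]
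\sum_{i=0}^{j-1}B_i\,b^{j-i}+\gamma_j/2&\text{if }j\in J\setminus\{0\},\\[3pt]
1/(1-b)&\text{if }j\notin J.
\end{cases}
\]
Let $x:\ZZ\to\{0,1\}$ be any sequence, and put $y(t)=x(tQ)$.

Firstly, we show that $x$ satisfies (\ref{eq:main}) at all times not divisible by $Q$ if and only if
\begin{equation}\label{eq:code}
x(tQ+j)=B_j+\Delta_j\,y(t)\qquad\text{for all }t\in\ZZ,\ 0\le j<Q .
\end{equation}
For $j=0$, (\ref{eq:code}) always holds. For $j\notin J$, the threshold exceeds every potential, so both conditions say that $x(tQ+j)=0$. Assume this for all $t$. Let $j\in J\setminus\{0\}$, and suppose that (\ref{eq:code}) holds at the times $tQ,\dots,tQ+j-1$. Seen from time $tQ+j$, every nonzero term before time $tQ$ has delay at least $Q-d$. The potential minus the threshold is therefore
\[
\gamma_j\bigl(y(t)-\tfrac12\bigr)+\xi,\qquad\text{with }|\xi|<|\gamma_j|/2\text{ by (\ref{eq:Q})}.
\]
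The equation returns $y(t)$ if $\gamma_j>0$, and $1-y(t)$ if $\gamma_j<0$. In both cases this is $B_j+\Delta_jy(t)$. The equivalence follows by induction on $j$.

Secondly, assume (\ref{eq:code}). At time $tQ$, the potential minus the threshold is
\[
\sum_{r=1}^{K}y(t-r)\sum_{j\in J}a_{rQ-j}\Delta_j .
\]
For $r\notin\TT$ the inner sum is $b^{rQ}E(1/b)=0$. For $r\in\TT$ it is $-\sum_{j\in J}b^{rQ-j}<0$. So (\ref{eq:main}) holds at time $tQ$ if and only if (\ref{eq:veto}) holds at time $t$.

Formula (\ref{eq:code}) is thus a bijection between the periodic solutions of the two equations. We now compare least periods. Since $y$ is not constant, $J$ is the set of residues modulo $Q$ on which $x$ is not constant. A period of $x$, reduced to $p'\in\{0,\dots,Q-1\}$, therefore satisfies $J+p'\equiv J\pmod Q$. As $0\in J$, we get $p'\in J$ and $p'\le d$. Then $d+p'<Q$ also belongs to $J$, which forces $p'=0$. Every period of $x$ is thus a multiple of $Q$, and the least period of $x$ is $Q$ times that of $y$.
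\eop

\pf{Theorem \ref{th:iff}}
Assume (i). Apply Lemma \ref{lem:veto} with $R=2$, so that $K=4L\nu$, and then Proposition \ref{prop:transfer}. The memory is $k=QK$, and $QMK=Mk$ is a period for each $M\le2^\nu$. This gives (ii) with $C=4LQ$. Statement (ii) implies (iii) with $c=1/C$. If $b$ is not resonant, Theorem \ref{th:upper} bounds every period by $Q\,2^{o(k)}$, so (iii) implies (i).
\eop

\begin{thebibliography}{99}
\bibitem{CL66} E. R. Caianiello and A. De Luca, ``Decision Equation for Binary Systems: Application to Neuronal Behavior,'' {\it Kybernetik}, {\bf 3} (1966), 33--40.
\bibitem{CGMU} E. Catsigeras, P. Guiraud, A. Meyroneinc and E. Ugalde, ``On the Asymptotic Properties of Piecewise Contracting Maps,'' arXiv:1108.1501.
\bibitem{CG84} M. Cosnard and E. Goles, ``Dynamique d'un automate \`a m\'emoire mod\'elisant le fonctionnement d'un neurone,'' {\it C. R. Acad. Sci. Paris, S\'erie I}, {\bf 299} (1984), 459--461.
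\bibitem{CMG88} M. Cosnard, D. Moumida, E. Goles and T. de St.~Pierre, ``Dynamical Behavior of a Neural Automaton with Memory,'' {\it Complex Systems}, {\bf 2} (1988), 161--176.
\bibitem{CTT92} M. Cosnard, M. Tchuente and G. Tindo, ``Sequences Generated by Neuronal Automata with Memory,'' {\it Complex Systems}, {\bf 6} (1992), 13--20.
\bibitem{DMM26} I. Doron-Arad, I. Mehalel and E. Mossel, ``On the VC Dimension of Autoregressive Linear Threshold Functions,'' arXiv:2610.36970 (2026).
\bibitem{EN15} S. A. Eb\'el\'e and R. Ndoundam, ``Study of All the Periods of a Neuronal Recurrence Equation,'' {\it Complex Systems}, {\bf 24}(4) (2015); arXiv:1503.06866.
\bibitem{Ga62} A. M. Garsia, ``Arithmetic Properties of Bernoulli Convolutions,'' {\it Trans. Amer. Math. Soc.}, {\bf 102} (1962), 409--432.
\bibitem{Ho14} M. Hochman, ``On Self-Similar Sets with Overlaps and Inverse Theorems for Entropy,'' {\it Annals of Mathematics}, {\bf 180} (2014), 773--822.
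\bibitem{KR06} B. Kruglikov and M. Rypdal, ``A Piece-wise Affine Contracting Map with Positive Entropy,'' {\it Discrete Contin. Dyn. Syst.}, {\bf 16} (2006), 393--394.
\bibitem{LW13} U. Larsson and J. W\"astlund, ``From Heaps of Matches to the Limits of Computability,'' {\it Electron. J. Combin.}, {\bf 20}(3) (2013), P41.
\bibitem{MJV26} R. Magen, N. Joshi and G. Vardi, ``The Surprising Expressivity of a Single Neuron with Autoregressive Chain-of-Thought,'' arXiv:2610.17283 (2026).
\bibitem{MP23} I. Mikl\'os and L. Post, ``Superpolynomial Period Lengths of the Winning Positions in the Subtraction Game,'' arXiv:2312.02426 (2023).
\bibitem{MH38} M. Morse and G. A. Hedlund, ``Symbolic Dynamics,'' {\it Amer. J. Math.}, {\bf 60} (1938), 815--866.
\bibitem{NS72} J. Nagumo and S. Sato, ``On a Response Characteristic of a Mathematical Neuron Model,'' {\it Kybernetik}, {\bf 10} (1972), 155--164.
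\bibitem{Nd12} R. Ndoundam, ``Period-Halving Bifurcation of a Neuronal Recurrence Equation,'' {\it Complex Systems}, {\bf 20} (2012), 325--349.
\bibitem{TT93} M. Tchuente and G. Tindo, ``Suites g\'en\'er\'ees par une \'equation neuronale \`a m\'emoire,'' {\it C. R. Acad. Sci. Paris, S\'erie I}, {\bf 317} (1993), 625--630.
\end{thebibliography}
\end{document}
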